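# Willmore energy and lower bounds for the bias of the nearest neighbour entropy estimator on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $k$th nearest neighbour estimator of Shannon entropy, with fixed $k$ and Euclidean distances, on a closed $C^1$ manifold of dimension $m\ge2$. The density is assumed to be continuous and positive, with square integrable gradient. We prove that the bias is $O(N^{-2/m})$ if and only if the second fundamental form is square integrable, and we find its exact order otherwise. On a surface, the leading constant is given by the Willmore energy. This yields sharp lower bounds for spheres, for tori in $\mathbb R^3$ and for projective planes, the last one attained by the orientation tensor. For axes in $\mathbb R^{m+1}$ with $3\le m\le8$, we show that the bias is at least of order $N^{-2/m}$ for every isometric embedding and every such density. For $m\le6$, the orientation tensor with the uniform distribution has the least constant. In all sufficiently high dimensions, we construct an isometric embedding for which this lower bound fails at an axial generalized von Mises–Fisher distribution.

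## 1 Introduction

Directions, axes and pairs of angles take values in spheres, projective spaces and tori. Before nearest neighbour methods are applied to such data, the observations are usually represented by points of a Euclidean space. The way in which the resulting manifold bends then affects the distances between neighbours.

Leonenko, Makogin and Cadirci (2020) test the fit of generalized von Mises–Fisher distributions by means of the $k$th nearest neighbour estimator $\widehat H_{N,k}$ of the entropy $H(X)$. They prove its $L^2$-consistency for bounded, compactly supported densities on $C^1$ manifolds. This extends the case $k=1$ of Penrose and Yukich (2013), who also give a central limit theorem centred at the expectation. In this paper, we ask how fast the convergence can be, and we give lower bounds for
$$b_{N,k}=H(X)-\mathbf E\widehat H_{N,k}.$$

The estimator goes back to Kozachenko and Leonenko (1987). In Euclidean space, its consistency under minimal assumptions is treated by Devroye and Györfi (2021). Expansions of the bias in powers of $N^{-2/m}$ for smooth densities are given by Delattre and Fournier (2017) and Berrett, Samworth and Yuan (2019).

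For smooth submanifolds, the volume of a small extrinsic ball was expanded by Karp and Pinsky (1989). A version with a density is applied to dimension estimation in arXiv:2612.38040. Fuller and Vemuri (2010) meet the same coefficient as a residue of the beta function of a surface in $\mathbb R^3$, and note that it vanishes only for spheres. The closest probabilistic work is that of Percus and Martin (1998). For uniform points and geodesic distances on a smooth surface, they show that the $1/N$ correction to the mean neighbour distance is determined by the Euler characteristic. They also observe that chord distances on $\mathbb S^2$ need no curvature correction.

We consider all closed $C^1$ manifolds $\mathcal M$ of dimension $m\geq 2$, and continuous positive densities $f\in W^{1,2}(\mathcal M)$. If the second fundamental form $A$ is square integrable, we prove that
$$N^{2/m}\Big(b_{N,k}-\frac1{2N}\Big)\to c_{k,m}\int_{\mathcal M}f^{1-\frac2m}\Big(\frac8m\|\nabla\log f\|^2+2\|A\|^2-\|\operatorname{tr}A\|^2\Big)d\nu .$$
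For smooth $\mathcal M$ and $f$, this is what the known expansions predict. The main point of Theorem 3.1 is the converse: on every other closed $C^1$ manifold the left-hand side tends to $+\infty$, at a rate which we identify. This holds although the curvature integrand has no sign for $m\ge3$.

For $m=2$, the Willmore energy appears in the limit, and we obtain the following sharp bounds.

| Surface | Lower bound for $\lim Nb_{N,k}$ | Attained by the uniform distribution on |
|---|---|---|
| sphere in $\mathbb R^d$ | $1/2$ | the round sphere |
| projective plane in $\mathbb R^d$ | $1/2+k/2$ | the orientation tensors $\mathbf x\mathbf x^{\mathsf T}$, $\mathbf x\in\mathbb S^2$ |
| torus in $\mathbb R^3$ or $\mathbb S^3$ | $1/2+\pi k/4$ | the Clifford torus |

Leonenko et al. (2020) use the orientation tensor for moment estimation from axial data. We show that it remains extremal for $3\le m\le6$ among isometric embeddings of the space of axes, and that a positive lower bound persists up to $m=8$. Hence, for $5\le m\le8$, no isometric embedding and no density of our class give a mean square error of order $1/N$. The proof uses a weighted version of the inequality of Reilly (1977).

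Our bounds concern the estimator $\widehat H_{N,k}$. They do not apply to weighted or extrapolated versions of it.

Section 2 collects notation and known results. In Section 3, we find the asymptotics of the bias. Section 4 treats surfaces (Section 4.1) and generalized von Mises–Fisher distributions on $\mathbb S^2$ (Section 4.2). Section 5 gives the lower bound for axial data (Section 5.1) and the counterexample in high dimensions (Section 5.2). Examples of slow and fast convergence are in Section 6.

## 2 Preliminaries

Throughout, $k\ge1$ is fixed and $2\le m<d$. We let $\mathcal M\subset\mathbb R^d$ be an $m$-dimensional $C^1$ submanifold which is *closed*, that is, compact, connected and without boundary. We denote its volume measure by $\nu$ and the orthogonal projection onto $T_x\mathcal M$ by $P_x$. Matrices and tensors carry the Frobenius norm. Positive constants $c,C$ may change from line to line.

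After a rotation, $\mathcal M$ is locally a graph $\{(z,u(z))\}$, and $W^{1,2}(\mathcal M)$ is defined in these charts. Let $\mathcal F(\mathcal M)$ be the class of continuous, strictly positive probability densities in $W^{1,2}(\mathcal M)$.

**Definition 2.1.** The manifold $\mathcal M$ is *of class $W^{2,2}$* if $x\mapsto P_x$ belongs to $W^{1,2}(\mathcal M)$. Equivalently, its graph functions are locally in $W^{2,2}$. Its second fundamental form is then given almost everywhere by
$$A_x(Z,Z)=(I-P_x)\big(0,D^2u(z)(h,h)\big),\qquad Z=(h,Du(z)h).$$

For such $\mathcal M$ and every Lipschitz field $Z:\mathcal M\to\mathbb R^d$, mollification of $u$ in charts gives the usual formula
$$\int_{\mathcal M}\operatorname{div}_{\mathcal M}Z\,d\nu=-\int_{\mathcal M}Z^{\mathsf T}\operatorname{tr}A\,d\nu. \tag{2.1}$$

Let $X,X_1,X_2,\dots$ be independent with density $f$, and put $H(X)=-\int f\log f\,d\nu$. Let $V_m$ be the volume of the unit ball in $\mathbb R^m$, and let $\psi$ be the digamma function.

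**Definition 2.2.** For $N>k$, let $\rho_{k,i}$ be the Euclidean distance from $X_i$ to its $k$th nearest neighbour among the other points of $X_1,\dots,X_N$. Then
$$\widehat H_{N,k}=\frac1N\sum_{i=1}^N\log\big(\rho_{k,i}^mV_m(N-1)e^{-\psi(k)}\big).$$

We use two theorems on the Willmore energy $\mathcal W(\mathcal M)=\frac14\int\|\operatorname{tr}A\|^2d\nu$ of a surface.

**Lemma 2.1.** *Let $\mathcal M\subset\mathbb R^d$ be a smooth closed surface.*

*(i) (Li and Yau, 1982.) If $\mathcal M$ is homeomorphic to the projective plane, then $\mathcal W(\mathcal M)\ge6\pi$.*

*(ii) (Marques and Neves, 2014.) If $\mathcal M$ has positive genus and lies in $\mathbb R^3$ or in $\mathbb S^3$, then $\mathcal W(\mathcal M)\ge2\pi^2$. Equality holds for the Clifford torus $2^{-1/2}(\mathbb S^1\times\mathbb S^1)$ and for its compact stereographic images.*

The space of axes is $\mathbb{RP}^m=\mathbb S^m/\{\pm1\}$ with the round metric, and its volume is denoted by $\sigma_m$. The normalized *orientation tensor* $T(\mathbf x)=\mathbf x\mathbf x^{\mathsf T}/\sqrt2$ embeds it isometrically. The traceless part of $T$ consists of spherical harmonics of degree two and has squared norm $m/(2m+2)$. Therefore, on the image of $T$,
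$$\|\operatorname{tr}A\|^2=\|\Delta T\|^2=2m(m+1). \tag{2.2}$$

**Lemma 2.2.** *Let $m\ge3$. For every 1-form $\Theta$ and every function $w$ of class $W^{1,2}$ on $\mathbb{RP}^m$,*
$$\int\|\Theta\|^2\le\frac1{2(m+1)}\int(\operatorname{div}\Theta)^2+\frac1{2(m-1)}\int\|d\Theta\|^2, \tag{2.3}$$
$$\frac4{m(m-2)}\int\|\nabla w\|^2+\int w^2\ge\sigma_m^{2/m}\Big(\int|w|^{\frac{2m}{m-2}}\Big)^{\frac{m-2}m}. \tag{2.4}$$

*Proof.* There are no harmonic 1-forms on $\mathbb S^m$. The Hodge Laplacian has eigenvalues $l(l+m-1)$ on exact 1-forms and $(l+1)(l+m-2)$ on coexact ones, where $l\ge1$ (Ikeda and Taniguchi, 1978). Exact forms on $\mathbb{RP}^m$ are differentials of even functions, so $l\ge2$ for them. The Hodge decomposition gives (2.3). Inequality (2.4) is the sharp Sobolev inequality on $\mathbb S^m$ (Aubin, 1976), applied to even functions. ∎

## 3 Bias of the entropy estimator

In this section, $f\in\mathcal F(\mathcal M)$ is fixed.

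### 3.1 Decomposition of the bias

For distinct $x,y\in\mathcal M$, put
$$v_{xy}=V_m\|y-x\|^m,\quad\delta_{xy}=f(y)-f(x),\quad\tau_{xy}=\|P_y-P_x\|,\quad n_{xy}=\frac{\|(I-P_x)(y-x)\|}{\|y-x\|}.$$
Let $B(x,v)=\{y\in\mathcal M:v_{xy}\le v\}$ and $p(x,v)=\int_{B(x,v)}f\,d\nu$. By compactness, $p(x,v)=f(x)v+o(v)$ as $v\to0$, uniformly in $x$. Denote
$$g(s)=\frac{s^{k-1}e^{-s}}{(k-1)!},\qquad G(s)=\int_0^sg(t)\,dt,\qquad K(s)=\int_s^\infty g(t)\frac{dt}t .$$

**Lemma 3.1.** *Let $F_N$ be the distribution function of the $\mathrm{Beta}(k,N-k)$ law. Then*
$$b_{N,k}=\psi(N)-\log(N-1)+\int_{\mathcal M}f(x)\int_0^\infty\big[F_N(p(x,v))-F_N(f(x)v)\big]\frac{dv}v\,\nu(dx). \tag{3.1}$$
*Moreover,*
$$b_{N,k}=\frac1{2N}+\int_{\mathcal M}f(x)\int_0^{N^{-1/2}}\big[G(Np(x,v))-G(Nf(x)v)\big]\frac{dv}v\,\nu(dx)+o(N^{-1}). \tag{3.2}$$

*Proof.* Given $X_1=x$, the variable $V_m\rho_{k,1}^m$ has distribution function $F_N(p(x,\cdot))$. The logarithm of a variable with distribution function $v\mapsto F_N(f(x)v)$ has mean $\psi(k)-\psi(N)-\log f(x)$. Writing the difference of the two logarithmic means as an integral of the difference of the distribution functions gives (3.1).

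We have $\psi(N)-\log(N-1)=1/(2N)+O(N^{-2})$. For $v>N^{-1/2}$, the bracket in (3.1) is $O(e^{-c\sqrt N})$, and it vanishes when $v$ exceeds a constant. For $s\le CN^{-1/2}$, the formula for the Beta density gives
$$F_N'(s)=Ng(Ns)\big(1+O(N^{-1}+Ns^2)\big).$$
Thus $|F_N'(s)-Ng(Ns)|\le Ce^{-Ns/2}$. Since $p-fv=o(v)$, replacing $F_N(s)$ by $G(Ns)$ costs $o(1)\int_0^\infty e^{-cNv}dv=o(N^{-1})$. ∎

Put $c_0=\frac18\min f$ and $\Psi(s)=s^{-1/2}e^{-c_0s}$. For $\Phi\in\{g,K\}$ and $a,a'\in[\frac12\min f,2\max f]$, we have
$$\Phi(as)\le C\Psi(s),\quad|\Phi(as)-\Phi(a's)|\le C|a-a'|\Psi(s),\quad(1+s)|g'(as)|\le Ce^{-2c_0s}. \tag{3.3}$$
For a function $q$ on $\mathcal M\times\mathcal M$, we write
$$\langle q,\Phi\rangle_N=N\iint q_{xy}\Phi(Nf(x)v_{xy})\,\nu(dy)\nu(dx),\qquad[q]_N=N\iint q_{xy}\Psi(Nv_{xy})\,\nu(dy)\nu(dx).$$
The contributions of the density and of the manifold to the bias will be
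$$D_N=\tfrac12\langle\delta^2,g-K\rangle_N,\qquad Q_N=\tfrac14\langle f(x)^2\tau^2,K\rangle_N-\tfrac m2\langle f(x)^2n^2,g\rangle_N .$$
Finally, let
$$c_{k,m}=\frac{\Gamma(k+2/m)}{8(m+2)V_m^{2/m}\Gamma(k)}.$$

The next lemma is a difference quotient argument of the type used by Bourgain, Brezis and Mironescu (2001).

**Lemma 3.2.** *We have $[\delta^2]_N=O(N^{-2/m})$ and*
$$N^{2/m}D_N\to\frac{8c_{k,m}}m\int f^{1-2/m}\|\nabla\log f\|^2d\nu .$$
*If $\mathcal M$ is of class $W^{2,2}$, then also $[\tau^2+n^2]_N=O(N^{-2/m})$ and*
$$N^{2/m}Q_N\to c_{k,m}\int f^{1-2/m}\big(2\|A\|^2-\|\operatorname{tr}A\|^2\big)d\nu .$$

*Proof.* Pairs at a distance bounded below contribute $O(e^{-cN})$. By a partition of unity in $x$, we may therefore work in one chart. Put $r=N^{-1/m}$, $x=(z,u(z))$, $y=(z+rh,u(z+rh))$ and $Z=(h,Du(z)h)$. Then $Nv_{xy}\ge V_m\|h\|^m$, and $Nv_{xy}\to V_m\|Z\|^m$ uniformly in $z$.

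Difference quotients of $W^{1,2}$ functions converge in $L^2$. Also,
$$(I-P_x)(y-x)=(I-P_x)\Big(0,\;r\int_0^1\big(Du(z+srh)-Du(z)\big)h\,ds\Big).$$
Under the respective assumptions, it follows that $r^{-2}\delta^2$, $r^{-2}\tau^2$ and $r^{-2}n^2$ have $L^1(dz)$ norms at most $C\|h\|^2$. For fixed $h$, they converge in $L^1(dz)$ to
$$(Z^{\mathsf T}\nabla f)^2,\qquad2\|A(Z,\cdot)\|^2,\qquad\frac{\|A(Z,Z)\|^2}{4\|Z\|^2}.$$
This gives the two bounds and allows dominated convergence in $h$. The averages of the three limits over unit tangent vectors are
$$\frac{\|\nabla f\|^2}m,\qquad\frac{2\|A\|^2}m,\qquad\frac{2\|A\|^2+\|\operatorname{tr}A\|^2}{4m(m+2)}.$$
It remains to use
$$\int_{T_x\mathcal M}\|Z\|^2\Phi(fV_m\|Z\|^m)\,dZ=V_m^{-2/m}f^{-1-2/m}\int_0^\infty s^{2/m}\Phi(s)\,ds .$$
The last integral equals $\Gamma(k+2/m)/\Gamma(k)$ for $\Phi=g$, and $m/(m+2)$ times this value for $\Phi=K$. ∎

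**Proposition 3.1.** *On every closed $C^1$ manifold,*
$$b_{N,k}=\frac1{2N}+D_N+Q_N+o\big([\tau^2+n^2]_N+N^{-2/m}\big).$$

*Proof.* Write $p(x,v)-f(x)v=\eta+f(x)\theta$, where
$$\eta(x,v)=\int_{B(x,v)}\delta_{xy}\,\nu(dy),\qquad\theta(x,v)=\nu(B(x,v))-v .$$
Both terms are $o(v)$ uniformly in $x$. By Taylor's formula and (3.3), the bracket in (3.2) equals
$$Ng(Nfv)\eta+Ng(Nfv)f\theta+O\big(N^2e^{-2c_0Nv}\eta^2\big)+o\big(Ne^{-2c_0Nv}|\theta|\big). \tag{3.4}$$
We integrate the four terms against $f(x)v^{-1}dv\,\nu(dx)$. Removing the restriction $v\le N^{-1/2}$ from the resulting integrals over pairs costs $O(e^{-c\sqrt N})$, and we omit such errors.

By Fubini's theorem and symmetrization, the first term gives
$$N\iint f(x)\delta_{xy}K(Nf(x)v_{xy})=-\frac N2\iint\delta_{xy}\big[f(y)K(Nf(y)v_{xy})-f(x)K(Nf(x)v_{xy})\big].$$
The derivative of $a\mapsto aK(as)$ is $(K-g)(as)$. By the mean value theorem, (3.3) and the continuity of $f$, this expression equals $D_N+o([\delta^2]_N)=D_N+o(N^{-2/m})$.

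For the third term, consider the linear operators $f\mapsto v^{-1-1/m}\eta(\cdot,v)$. By the Cauchy–Schwarz inequality and the bound for difference quotients, they are uniformly bounded from $W^{1,2}$ to $L^2$. They tend to zero on $C^1$ functions as $v\to0$, because the rescaled set $B(x,v)$ tends to a centred ball in $T_x\mathcal M$. By density, $\int\eta^2d\nu=o(v^{2+2/m})$. So the third term contributes $o(N^{-2/m})$.

We turn to the terms with $\theta$. In a neighbourhood of $x$ of fixed size, $\mathcal M$ is a graph over $T_x\mathcal M$. Let $j_{xy}$ be the Jacobian at $y$ of the projection onto this plane, and put
$$v'_{xy}=V_m\|P_x(y-x)\|^m=v_{xy}(1-n_{xy}^2)^{m/2}.$$
For small $v$, a change of variables in that neighbourhood gives $v=\int j_{xy}\mathbf 1\{v'_{xy}\le v\}\nu(dy)$. Therefore,
$$\theta(x,v)=\int(1-j_{xy})\mathbf 1\{v_{xy}\le v\}\,\nu(dy)-\int j_{xy}\mathbf 1\{v'_{xy}\le v<v_{xy}\}\,\nu(dy). \tag{3.5}$$
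If $\gamma_i$ are the principal angles between the two tangent planes, then $j_{xy}=\prod\cos\gamma_i$ and $\tau_{xy}^2=2\sum\sin^2\gamma_i$. Thus, uniformly as $\|y-x\|\to0$,
$$1-j_{xy}=\big(\tfrac14+o(1)\big)\tau_{xy}^2,\qquad\log\frac{v_{xy}}{v'_{xy}}=\big(\tfrac m2+o(1)\big)n_{xy}^2 .$$
We insert (3.5) in the second term of (3.4) and integrate first in $v$. By (3.3), the result is $Q_N+o([\tau^2+n^2]_N)$. Bounding $|\theta|$ by the sum of the two integrals in (3.5), we get in the same way
$$N\int_{\mathcal M}\int_0^{N^{-1/2}}e^{-2c_0Nv}|\theta|\frac{dv}v\,\nu(dx)\le C[\tau^2+n^2]_N .$$
This controls the fourth term. ∎

### 3.2 Manifolds of class $C^1$

The quantity $Q_N$ is a difference of two non-negative terms. We now show that they cannot cancel beyond an error of order $N^{-2/m}$. Define the mean square oscillation of the tangent planes by
$$\omega(r)=r^{-m}\iint_{\|x-y\|\le r}\|P_x-P_y\|^2\,\nu(dy)\nu(dx).$$

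**Lemma 3.3.** *For large $N$ and $r=N^{-1/m}$,*
$$Q_N\ge c\,\omega(r)-Cr^2,\qquad[\tau^2+n^2]_N\le C\omega(r)+Cr^2 .$$
*If $\mathcal M$ is not of class $W^{2,2}$, then $r^{-2}\omega(r)\to\infty$ as $r\to0$.*

*Proof.* Fix a small $\varepsilon>0$. Until $\varepsilon$ is chosen, constants depend on it only where indicated. Take finitely many graph patches over balls $\{\|z\|<3r_i\}$, on which $\|Du_i\|\le\varepsilon$ and $f$ differs from one of its values $f_i$ by at most $\varepsilon$. We choose them so that there are $C^1$ functions $\phi_i$ on $\mathcal M$, supported over $\{\|z\|<r_i\}$, with $\sum\phi_i^2=1$.

Consider one patch, and write $u,\phi$ for $u_i,\phi_i$. For $\|h\|\le r_i$, put
$$S_1(h)=\int\phi^2\|Du(z+h)-Du(z)\|^2dz,\qquad S_2(h)=\int\phi^2\frac{\|u(z+h)-u(z)-Du(z)h\|^2}{\|h\|^2}dz .$$
Let $x,y$ lie over $z,z+h$. Up to factors $1+O(\varepsilon)$, the functions $\phi^2\tau_{xy}^2/2$ and $\phi^2n_{xy}^2$ equal the two integrands, $\|y-x\|$ equals $\|h\|$, and $\nu$ is Lebesgue measure. By (3.3), the part of $Q_N$ with the weight $\phi(x)^2$ is
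$$Nf_i^2\int\Big[\tfrac12S_1(h)K(Nf_iV_m\|h\|^m)-\tfrac m2S_2(h)g(Nf_iV_m\|h\|^m)\Big]dh+O(\varepsilon R_i)+O_\varepsilon(r^2), \tag{3.6}$$
where $R_i=N\int(S_1+S_2)\Psi(NV_m\|h\|^m)\,dh$. The corresponding part of $[\tau^2+n^2]_N$ is at most $CR_i+C_\varepsilon r^2$.

Let $Y=\phi Du$, extended by zero. Its columns satisfy, in the sense of distributions,
$$\partial_jY_l-\partial_lY_j=\partial_j\phi\,\partial_lu-\partial_l\phi\,\partial_ju\in L^2 .$$
Decompose its unitary Fourier transform as
$$\widehat Y(\xi)=\zeta(\xi)\frac{\xi^{\mathsf T}}{\|\xi\|}+\widehat{Y^0}(\xi),\qquad\zeta(\xi)=\frac{\widehat Y(\xi)\xi}{\|\xi\|}.$$
Then $\|\xi\|^2\|\widehat{Y^0}\|^2=\sum_{j<l}\|\xi_j\widehat Y_l-\xi_l\widehat Y_j\|^2$ is integrable, so $Y^0\in W^{1,2}$. Set
$$\Omega_i(s)=\int\|\zeta(\xi)\|^2\min(1,s^2\|\xi\|^2)\,d\xi .$$

The function $\phi(z)(Du(z+h)-Du(z))$ differs from the increment of $Y-Y^0$ by $O_\varepsilon(\|h\|)$ in $L^2(dz)$. We apply this to $S_1$, and to $S_2$ through the integral form of Taylor's remainder. Plancherel's theorem gives $\sqrt{S_l}=\sqrt{\tilde S_l}+O_\varepsilon(\|h\|)$, where, with $t=\xi^{\mathsf T}h$,
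$$\tilde S_1(h)=\int\|\zeta\|^2(2-2\cos t)\,d\xi,\qquad\tilde S_2(h)=\int\|\zeta\|^2\,\frac{t^2-2t\sin t+2-2\cos t}{\|\xi\|^2\|h\|^2}\,d\xi .$$
The last numerator is $|e^{\mathrm it}-1-\mathrm it|^2$. Both $\tilde S_l(h)$ are at most $4\Omega_i(\|h\|)$, so
$$|S_l(h)-\tilde S_l(h)|\le\varepsilon\Omega_i(\|h\|)+C_\varepsilon\|h\|^2 .$$
Since $\Omega_i(\lambda r)\le\max(1,\lambda^2)\Omega_i(r)$, we get $R_i\le C\Omega_i(r)+C_\varepsilon r^2$. For the same reason, we may replace $S_l$ by $\tilde S_l$ in (3.6) and integrate over all of $\mathbb R^m$. The total error is $O(\varepsilon\Omega_i(r))+O_\varepsilon(r^2)$.

Let $\operatorname{av}_{B_\rho}$ and $\operatorname{av}_{\partial B_\rho}$ denote averages over $\|h\|\le\rho$ and $\|h\|=\rho$. With $\rho=(s/(Nf_iV_m))^{1/m}$, the main term of (3.6) becomes
$$f_i\int_0^\infty g(s)\Big[\tfrac12\operatorname{av}_{B_\rho}\tilde S_1-\tfrac m2\operatorname{av}_{\partial B_\rho}\tilde S_2\Big]ds. \tag{3.7}$$
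The divergence theorem for the field $h\mapsto(t-\sin t)\xi$ gives
$$\operatorname{av}_{B_\rho}(1-\cos t)=\frac m{\rho^2\|\xi\|^2}\operatorname{av}_{\partial B_\rho}(t^2-t\sin t).$$
The terms $t\sin t$ therefore cancel, and the bracket in (3.7) equals
$$\int\|\zeta\|^2\frac m{2\rho^2\|\xi\|^2}\operatorname{av}_{\partial B_\rho}(t^2-2+2\cos t)\,d\xi\ \ge\ c\,\Omega_i(\rho).$$
Here we used $t^2-2+2\cos t\ge c\min(t^2,t^4)$. So (3.7) is at least $c\,\Omega_i(r)$, with $c$ independent of $\varepsilon$. We now fix $\varepsilon$ small enough and sum over the patches. With $\Omega=\sum\Omega_i$,
$$Q_N\ge c\,\Omega(r)-Cr^2,\qquad[\tau^2+n^2]_N\le C\Omega(r)+Cr^2 .$$

In each patch $\|h\|\le\|y-x\|\le2\|h\|$, and $\operatorname{av}_{B_\rho}(1-\cos t)$ is comparable to $\min(1,\rho^2\|\xi\|^2)$. The relation between $S_1$ and $\tilde S_1$ thus shows that $\omega(r)+r^2$ and $\Omega(r)+r^2$ are comparable for small $r$. This proves both inequalities.

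Finally, $r^{-2}\Omega_i(r)$ increases to $\int\|\zeta\|^2\|\xi\|^2d\xi$ as $r\downarrow0$. If all these limits are finite, then every $\phi_iDu_i$ belongs to $W^{1,2}$, and $\mathcal M$ is of class $W^{2,2}$. ∎

For $\mathcal M$ of class $W^{2,2}$, put
$$\mathcal E(\mathcal M,f)=\int_{\mathcal M}f^{1-2/m}\Big(\frac8m\|\nabla\log f\|^2+2\|A\|^2-\|\operatorname{tr}A\|^2\Big)d\nu .$$

**Theorem 3.1.** *Let $\mathcal M$ be a closed $C^1$ manifold of dimension $m\ge2$, let $f\in\mathcal F(\mathcal M)$, and fix $k\ge1$.*

*(i) If $\mathcal M$ is of class $W^{2,2}$, then*
$$b_{N,k}=\frac1{2N}+c_{k,m}\,\mathcal E(\mathcal M,f)\,N^{-2/m}+o(N^{-2/m}).$$

*(ii) Otherwise $N^{2/m}b_{N,k}\to+\infty$, and $c\,\omega(N^{-1/m})\le b_{N,k}\le C\omega(N^{-1/m})$ for all large $N$.*

*Proof.* Part (i) follows from Proposition 3.1 and Lemma 3.2. In case (ii), Lemmas 3.2 and 3.3 show that $1/(2N)+D_N=O(N^{-2/m})=o(\omega(N^{-1/m}))$. By Lemma 3.3, the remainder in Proposition 3.1 is also $o(\omega(N^{-1/m}))$. Since $|Q_N|\le C[\tau^2+n^2]_N$, the same lemma shows that $Q_N$ is comparable to $\omega(N^{-1/m})$. ∎

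**Remark 3.1.** The mean square error is at least $b_{N,k}^2$. Hence, for $m\ge4$ and $f\in\mathcal F(\mathcal M)$, it can be $O(1/N)$ only if $\mathcal M$ is of class $W^{2,2}$. For $m\ge5$, one also needs $\mathcal E(\mathcal M,f)=0$.

## 4 Surfaces

### 4.1 Topological lower bounds

Let $\chi(\mathcal M)$ be the Euler characteristic. We put $\mathcal W(\mathcal M)=+\infty$ if $\mathcal M$ is not of class $W^{2,2}$.

**Lemma 4.1.** *Let $\mathcal M$ be a closed $C^1$ surface of class $W^{2,2}$. Then the inequalities of Lemma 2.1 remain valid, and*
$$\int\big(2\|A\|^2-\|\operatorname{tr}A\|^2\big)d\nu=4\mathcal W(\mathcal M)-8\pi\chi(\mathcal M). \tag{4.1}$$
*Moreover, $\mathcal W(\mathcal M)\ge4\pi$, with equality if and only if $\mathcal M$ is a round sphere.*

*Proof.* For smooth surfaces, the Gauss curvature is $(\|\operatorname{tr}A\|^2-\|A\|^2)/2$, and (4.1) is the Gauss–Bonnet theorem.

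In general, cover $\mathcal M$ by finitely many graph patches whose concentric halves still cover it. In each patch in turn, replace $u$ by $(1-\phi)u+\phi u_\epsilon$. Here $u_\epsilon$ is a mollification of $u$, and $\phi$ is a smooth cutoff equal to one near the half patch. This operation preserves smoothness where it already holds, and it converges in $C^1$ and $W^{2,2}$ as $\epsilon\to0$. We obtain smooth embedded surfaces in $\mathbb R^d$, homeomorphic to $\mathcal M$, whose integrals of $\|A\|^2$ and $\|\operatorname{tr}A\|^2$ converge to those of $\mathcal M$. If $\mathcal M\subset\mathbb S^3$, we project radially onto $\mathbb S^3$ after each step. So (4.1) and the inequalities of Lemma 2.1 pass to the limit.

For the last claim, we use the monotonicity identity of Simon (1993). Fix $x\in\mathcal M$ and apply (2.1) to $Z(y)=(y-x)/\max(\|y-x\|,\epsilon)^2$. Its divergence is $2\epsilon^{-2}$ for $\|y-x\|<\epsilon$ and $2\|(I-P_y)Z\|^2$ elsewhere. Since $A\in L^2$, the integral of $Z^{\mathsf T}\operatorname{tr}A$ over $\|y-x\|<\epsilon$ tends to zero. Completing the square and letting $\epsilon\to0$, we get
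$$\pi+\int\Big\|\frac{(I-P_y)(y-x)}{\|y-x\|^2}+\frac{\operatorname{tr}A_y}4\Big\|^2\nu(dy)=\frac{\mathcal W(\mathcal M)}4 .$$
Thus $\mathcal W\ge4\pi$, and round spheres give equality. Conversely, if equality holds, then by Fubini's theorem and continuity there is a point $y$ such that
$$(I-P_y)(x-y)=\tfrac14\|x-y\|^2\operatorname{tr}A_y\quad\text{for all }x\in\mathcal M .$$
This equation describes a plane or a round two-dimensional sphere. As $\mathcal M$ is closed, it is the whole sphere. ∎

**Theorem 4.1.** *Let $\mathcal M\subset\mathbb R^d$ be a closed $C^1$ surface and $f\in\mathcal F(\mathcal M)$. Then*
$$L:=\lim_{N\to\infty}Nb_{N,k}=\frac12+\frac k{8\pi}\Big(\int\|\nabla\log f\|^2d\nu+\mathcal W(\mathcal M)-2\pi\chi(\mathcal M)\Big), \tag{4.2}$$
*where the value $+\infty$ is allowed. The following bounds hold.*

*(i) Always $L\ge\frac12+\frac k4(2-\chi(\mathcal M))$. Equality holds if and only if $\mathcal M$ is a round sphere and $f$ is uniform.*

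*(ii) If $\mathcal M$ is homeomorphic to the projective plane, then $L\ge\frac12+\frac k2$. Equality holds for the uniform distribution on $T(\mathbb{RP}^2)$.*

*(iii) If $\mathcal M$ has positive genus and lies in $\mathbb R^3$ or $\mathbb S^3$, then $L\ge\frac12+\frac k4(\pi-\chi(\mathcal M))$. Equality holds for the uniform distribution on the Clifford torus and on its compact stereographic images.*

*Proof.* Since $c_{k,2}=k/(32\pi)$, formula (4.2) follows from Theorem 3.1 and (4.1). The bounds and the equality cases in (i) and (iii) follow from Lemmas 4.1 and 2.1. The surface $T(\mathbb{RP}^2)$ has area $2\pi$, so (2.2) gives $\mathcal W=6\pi$. ∎

### 4.2 Generalized von Mises–Fisher distributions

Put $y=\boldsymbol\mu^{\mathsf T}\mathbf x$, where $\boldsymbol\mu$ is a unit vector. The distributions of Type I, Type II and axial type of Leonenko et al. (2020) have densities proportional to
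$$\exp\Big(\frac\kappa\alpha|y|^\alpha\operatorname{sgn}y\Big),\qquad\exp\Big(-\frac\kappa\alpha(1-y)^\alpha\Big),\qquad\exp\Big(\frac\kappa\alpha|y|^\alpha\Big).$$

**Corollary 4.1.** *On $\mathbb S^2$,*
$$Nb_{N,k}\to\begin{cases}\dfrac12+\dfrac{k\kappa^2}{4\alpha^2-1}&\text{for Type I and the axial type, if }\alpha>\frac12,\\[2ex]\dfrac12+\dfrac{4^{\alpha-1}k\kappa^2}{\alpha(2\alpha+1)}&\text{for Type II, if }\alpha>0.\end{cases}$$

*Proof.* If $\log f=\ell(y)$, then $\int\|\nabla\log f\|^2d\nu=2\pi\int_{-1}^1\ell'(y)^2(1-y^2)\,dy$. This equals $8\pi\kappa^2/(4\alpha^2-1)$ in the first case and $2\pi\kappa^24^\alpha/(\alpha(2\alpha+1))$ in the second. In the stated ranges $f\in\mathcal F(\mathbb S^2)$, so (4.2) applies. ∎

## 5 Axial data

For $m\ge3$, topology alone gives no lower bound of order $N^{-2/m}$; see Proposition 6.2. We therefore consider isometric embeddings $\iota:\mathbb{RP}^m\to\mathbb R^d$, where $d$ is arbitrary. They preserve volume, and hence the entropy of every axial distribution. We identify $\mathcal M=\iota(\mathbb{RP}^m)$ with $\mathbb{RP}^m$.

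### 5.1 Lower bound

For constant $w$ and $\vartheta=m+2$, the next inequality is that of Reilly (1977).

**Lemma 5.1.** *Let $m\ge3$, and let $\iota$ be a $C^1$ isometric embedding whose image is of class $W^{2,2}$. Then*
$$\|\operatorname{tr}A\|^2-\|A\|^2=m(m-1)\quad\text{almost everywhere}. \tag{5.1}$$
*For every bounded $w\in W^{1,2}$ and every $\vartheta\in[0,m+2]$,*
$$\int\big(w^2\|\operatorname{tr}A\|^2+\vartheta\|\nabla w\|^2\big)d\nu\ge m(m+\vartheta)\int w^2d\nu. \tag{5.2}$$

*Proof.* By (2.1), $\Delta\iota=\operatorname{tr}A\in L^2$ in the weak sense. Hence $\iota\in W^{2,2}(\mathbb{RP}^m)$ by elliptic regularity. Differentiating the isometry condition shows that $\nabla^2\iota$ is normal to $\mathcal M$. The chain rule in a graph chart then gives $\nabla^2\iota=A$.

Bochner's formula on $\mathbb{RP}^m$ reads
$$\operatorname{div}\big(\Delta\varphi\,\nabla\varphi-\nabla^2\varphi\,\nabla\varphi\big)=(\Delta\varphi)^2-\|\nabla^2\varphi\|^2-(m-1)\|\nabla\varphi\|^2 .$$
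By approximation, it holds in the sense of distributions for $\varphi\in W^{2,2}$. We sum it over the coordinates $\iota_1,\dots,\iota_d$. The vector field on the left sums to zero because $\nabla^2\iota$ is normal. This proves (5.1). Since $\|A\|^2\ge\|\operatorname{tr}A\|^2/m$, we get $\|\operatorname{tr}A\|^2\ge m^2$, which gives (5.2) for $\vartheta=0$.

Next, consider the 1-forms $\Theta_j=w\,d\iota_j$, which are of class $W^{1,2}$. Since $\iota$ is isometric and $\Delta\iota$ is normal,
$$\sum_j\|\Theta_j\|^2=mw^2,\quad\sum_j(\operatorname{div}\Theta_j)^2=\|\nabla w\|^2+w^2\|\operatorname{tr}A\|^2,\quad\sum_j\|d\Theta_j\|^2=(m-1)\|\nabla w\|^2 .$$
Summing (2.3) over $j$ and multiplying by $2(m+1)$, we obtain (5.2) for $\vartheta=m+2$. Both sides of (5.2) are affine in $\vartheta$, so the intermediate values follow. ∎

**Theorem 5.1.** *Let $3\le m\le8$. Put $s_m=4$ for $m\le6$, $s_7=11/5$ and $s_8=2/3$. For every $C^1$ isometric embedding of $\mathbb{RP}^m$ in a Euclidean space and every $f\in\mathcal F(\mathcal M)$,*
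$$\lim_{N\to\infty}N^{2/m}b_{N,k}\ge c_{k,m}\,m\,s_m\,\sigma_m^{2/m}.$$
*In particular, $\liminf N^{4/m}\,\mathbf E\big(\widehat H_{N,k}-H(X)\big)^2>0$. For $m\le6$, the bound on the bias is attained by the orientation tensor with the uniform distribution.*

*Proof.* If $\mathcal M$ is not of class $W^{2,2}$, the limit is $+\infty$ by Theorem 3.1. Otherwise it equals $c_{k,m}\mathcal E(\mathcal M,f)$. Put $w=f^{(m-2)/(2m)}$, so that $\int w^{2m/(m-2)}d\nu=1$. By (5.1),
$$\mathcal E(\mathcal M,f)=\frac{32m}{(m-2)^2}\int\|\nabla w\|^2d\nu+\int\big(\|\operatorname{tr}A\|^2-2m(m-1)\big)w^2d\nu. \tag{5.3}$$
For $0\le s\le4$, we apply (5.2) with $\vartheta=m-2+s$ and get
$$\mathcal E(\mathcal M,f)\ge\Big(\frac{32m}{(m-2)^2}-m+2-s\Big)\int\|\nabla w\|^2d\nu+ms\int w^2d\nu .$$
By (2.4), the right-hand side is at least $ms\,\sigma_m^{2/m}$ if the coefficient in parentheses is at least $4s/(m-2)$. This condition is
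$$s\le\frac{32m-(m-2)^3}{m^2-4}.$$
For $m=3,\dots,8$, the fraction equals $19,\ 10,\ 19/3,\ 4,\ 11/5,\ 2/3$. So $s=s_m$ is allowed. For the orientation tensor and constant $f$, formulas (2.2) and (5.3) give $\mathcal E=4m\sigma_m^{2/m}$. ∎

### 5.2 High dimensions

Some restriction on $m$ is necessary in Theorem 5.1, even within the axial family of Section 4.2. That family includes the Watson distributions, for which $\alpha=2$.

**Theorem 5.2.** *Fix $\alpha\ge1$. For every sufficiently large $m$, there are a smooth isometric embedding of $\mathbb{RP}^m$ and a value $\kappa>0$ with the following property. Under the axial generalized von Mises–Fisher distribution with parameters $\alpha,\kappa$, we have $b_{N,k}=o(N^{-2/m})$ for every fixed $k$.*

*Proof.* We modify the orientation tensor so that a cap around the modal axis becomes a piece of a unit sphere. Let $\boldsymbol\mu$ be the last basis vector. Write an axis as $\pm(\mathbf y\sin r,\cos r)$, where $\mathbf y\in\mathbb S^{m-1}$ and $0\le r\le\pi/2$.

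For a small $R>0$, choose a smooth function $\beta$ on $[0,\pi/2]$ such that

- $\beta=0$ on $[0,R]$, and $0\le\beta'\le1$ on $[0,\pi/6]$;
- $|\beta(r)-r|+|\beta'(r)-1|=O(R)$ on $[\pi/6,\pi/3]$;
- $\beta(r)=r$ on $[\pi/3,\pi/2]$.

Put $q_1=\sin r\cos\beta$, $q_2=\sin r\sin\beta$ and
$$U=1-q_1'^2-\tfrac12q_2'^2=(1-\beta'^2)\sin^2r+\tfrac12q_2'^2 .$$
On $(0,\pi/6]$, either $\beta'<1$ or $q_2'>0$, so $U>0$. On $[\pi/6,\pi/3]$, we have $U=\frac12\sin^22r+O(R)$, and on $[\pi/3,\pi/2]$ we have $U=\frac12\sin^22r$. Fix $R$ so that $U>0$ on $(0,\pi/2)$. Define
$$q_3(r)=\int_r^{\pi/2}\sqrt{U(s)}\,ds,\qquad\iota=\big(q_1\mathbf y,\ q_2\,\mathbf y\mathbf y^{\mathsf T}/\sqrt2,\ q_3\big).$$
The functions $q_1,q_2,q_3$ do not depend on $m$.

The induced metric is $dr^2+\sin^2r\,\|d\mathbf y\|^2$, so $\iota$ is isometric. For $r\le R$, the map $\iota$ is a translate of the standard embedding of a spherical cap. For $r\ge\pi/3$, it is $T$ written in orthonormal coordinates. Hence it is smooth on $\mathbb{RP}^m$. It is injective: $q_3$ determines $r$, the first component determines $\mathbf y$ for $0<r<\pi/2$, and the second determines $\pm\mathbf y$ for $r=\pi/2$.

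For $r\le R$, we have $\|\operatorname{tr}A\|=m$. For $r\ge R$, we use
$$\Delta=\partial_r^2+(m-1)\cot r\,\partial_r+\sin^{-2}r\,\Delta_{\mathbf y},\qquad\|\Delta_{\mathbf y}\mathbf y\|\le m,\qquad\|\Delta_{\mathbf y}\mathbf y\mathbf y^{\mathsf T}\|\le2m .$$
This gives $\|\operatorname{tr}A\|\le Cm$, with $C$ independent of $m$.

Let $f_\kappa\propto\exp(\kappa\alpha^{-1}\cos^\alpha r)$. Since $\alpha\ge1$, we have $\|\nabla\log f_\kappa\|\le\kappa$. Take $\kappa=\lambda m$. Under the probability measure proportional to $f_\kappa^{1-2/m}\nu$, the density of $r$ is proportional to $J(r)^{m-2}\sin r$, where
$$J(r)=\exp(\lambda\alpha^{-1}\cos^\alpha r)\sin r .$$
Choose $\lambda$, independently of $m$, so that $\min_{[R/4,R/2]}J\ge2\max_{[R,\pi/2]}J$. Then the event $r>R$ has probability at most $C2^{-m}$. By (5.1),
$$\frac{\mathcal E(\mathcal M,f_{\lambda m})}{\int f_{\lambda m}^{1-2/m}d\nu}\le8\lambda^2m-m(m-2)+Cm^22^{-m},$$
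which is negative for large $m$.

On the other hand, (5.2) with constant $w$ and (5.3) give $\mathcal E(\mathcal M,f_0)\ge4m\sigma_m^{2/m}>0$. By continuity, $\mathcal E(\mathcal M,f_\kappa)=0$ for some $\kappa\in(0,\lambda m)$. Theorem 3.1 completes the proof. ∎

**Remark 5.1.** We have not found the least dimension in which such a cancellation occurs; by Theorems 4.1 and 5.1 it is at least $9$. We also do not claim that $s_7$ and $s_8$ are optimal.

## 6 Further examples

The first example shows that no rate can be added to the $L^2$-consistency theorem of Leonenko et al. (2020), even for uniform distributions.

**Proposition 6.1.** *Let $m\ge2$ and $0<\epsilon_N\to0$. There is a closed $C^1$ hypersurface in $\mathbb R^{m+1}$, diffeomorphic to $\mathbb S^m$, whose uniform distribution satisfies $b_{N,k}/\epsilon_N\to\infty$.*

*Proof.* Choose increasing integers $\lambda_l\ge4^l$, $l\ge0$, such that $\epsilon_N\le8^{-l}$ whenever $N^{1/m}>\lambda_{l-1}$. Take a smooth embedded sphere which contains a large flat disc. Replace the disc by the graph of
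$$u(z)=a\,\phi(z)\sum_{l\ge1}2^{-l}\lambda_l^{-1}\sin(\lambda_lz_1).$$
Here $a>0$ is small, and $\phi$ is a smooth cutoff equal to one on $[-1,2\pi+1]^m$. The resulting manifold is $C^1$ but not of class $W^{2,2}$. For $\|h\|\le1$, Parseval's identity gives
$$\int_{[0,2\pi]^m}\|Du(z+h)-Du(z)\|^2dz\ge c\,4^{-l}\big(1-\cos(\lambda_lh_1)\big).$$
Hence $\omega(r)\ge c\,4^{-l}$ for $1/\lambda_l\le r\le1$. For large $l$ and $\lambda_{l-1}<N^{1/m}\le\lambda_l$, Theorem 3.1 gives $b_{N,k}/\epsilon_N\ge c\,2^l$. ∎

The second example shows that Theorem 4.1 has no analogue of order $N^{-2/m}$ in higher dimensions.

**Proposition 6.2.** *Every smooth closed manifold $\mathcal M\subset\mathbb R^d$ of dimension $m\ge3$ is diffeomorphic to a smooth submanifold of $\mathbb R^d$ whose uniform distribution satisfies $b_{N,k}=o(N^{-2/m})$.*

*Proof.* By Theorem 3.1, it suffices to make $\mathcal I=\int(2\|A\|^2-\|\operatorname{tr}A\|^2)\,d\nu$ vanish. After a local modification and a translation, $\mathcal M$ coincides near the origin with a flat disc centred there. Let $e$ be a unit normal to the disc, and apply the map
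$$y\mapsto\frac{\lambda y-e}{\|\lambda y-e\|^2}.$$
As $\lambda\to\infty$, the images of the disc exhaust a round sphere of radius $1/2$, on which the integrand equals $-4m(m-2)$. The image of the rest of $\mathcal M$, multiplied by $\lambda$, converges smoothly. So it contributes $O(\lambda^{2-m})$, and $\mathcal I<0$ for large $\lambda$.

Fix such a $\lambda$. In a graph patch, add $s\epsilon^{3/2}\phi(z)\sin(z_1/\epsilon)$ to one component of $u$, where $\phi\ne0$ is a smooth cutoff and $0\le s\le1$. For small $\epsilon$, all these manifolds are embedded. At $s=1$, the form $A$ is a multiple of $dz_1\otimes dz_1$ with $L^2$ norm of order $\epsilon^{-1/2}$, plus a bounded term. Such multiples satisfy $2\|A\|^2-\|\operatorname{tr}A\|^2=\|A\|^2$, so $\mathcal I>0$ for small $\epsilon$. By continuity, $\mathcal I=0$ for some $s\in(0,1)$. ∎

**Remark 6.1.** For complex axes, the orientation tensor produces no curvature bias at any sample size. Let $\mathcal M=\{zz^*/\sqrt2:z\in\mathbb C^{l+1},\ \|z\|=1\}$, so that $m=2l$. The squared distance between two of its points is $1-|z^*z'|^2$. For uniform $z'$, this variable has the $\mathrm{Beta}(l,1)$ law. Hence the uniform density satisfies $p(x,v)=\min(fv,1)$, and (3.1) gives $b_{N,k}=\psi(N)-\log(N-1)$ for all $N>k$. The case $l=1$ is the property of $\mathbb S^2$ noted by Percus and Martin (1998).
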